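# The Multi-Query Threshold in Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A zeroth-order (ZO) method in dimension $d$ must decide how many random directions $q$ to query before it moves. Lin, Song and Xu recently compared convergence guarantees for two aggregation methods. They concluded that averaging (ZO-Avg) should use $q=1$ and that projection (ZO-Align) should use $q=d$. Their comparison fixes the step size, and it leaves open what a given query size can achieve.

We answer this question for quadratics of condition number $\kappa$, and find a threshold at the intermediate size $q\asymp d/\log\kappa$. Below it, there is one quadratic on which every rotation-equivariant aggregation rule needs $d\kappa^{1-o(1)}$ queries, even with adaptive step sizes and full knowledge of the objective. Above it, both ZO-Avg and ZO-Align solve every quadratic in $d\kappa^{1/2+o(1)}$ queries, using a tuned step-size schedule and no momentum. Both statements have converses. The exponent of $\kappa$ tends to $1$ exactly when $q\log\kappa/d\to0$, and to $1/2$ exactly when $q\log\kappa/d\to\infty$.

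## 1 Introduction

Zeroth-order optimization replaces the gradient by finite differences along random directions (Nesterov & Spokoiny, 2017). Its simplest form draws fresh directions at each iteration, combines the measurements, and takes a step. If the directions are regenerated from seeds, this requires storing only the iterate and one scalar per query, which is a main reason for its use on large models (Malladi et al., 2023).

Under a fixed budget, more queries per iteration mean fewer iterations. Lin, Song and Xu (2025) call this tension the *multi-query paradox*. They choose the step size that maximizes the guaranteed one-step decrease, and then optimize the resulting bound over the allocation of queries. On strongly convex problems the optimum is a single query for ZO-Avg and the full space for ZO-Align.

For $1\le q\le d$, however, all of these strongly convex guarantees give the same order of queries, $d\kappa\log(1/\varepsilon)$. Two questions therefore remain. (1) Is the single-query method actually optimal among methods with small batches, whatever their aggregation and step sizes? (2) If large batches can do substantially better, how large must they be?

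We show that both answers are governed by

$$r=\frac{q\log\kappa}{d}.$$

A Hessian whose eigenvalues are spread evenly on a logarithmic scale has about $d/\log\kappa$ eigenvalues per octave. Acceleration through step sizes becomes possible when one batch can resolve one octave. It need not resolve the whole gradient.

The contributions are as follows.

- **A lower bound for all equivariant aggregators.** For small $r$, every rule needs $\Omega(d\kappa^{1-O(\sqrt r)}\log(1/\varepsilon))$ queries, up to a lower-order correction to $r$. The bound holds in probability, on one fixed quadratic, against adaptive step sizes and allocations (Theorem 4.1).
- **Nearly full acceleration from a small fraction of the gradient.** For every $\delta>0$, ZO-Avg and ZO-Align with constant $q$ contract the error in $\kappa^{1/2+\delta}e^{O_\delta(d/q)}$ iterations. A grid search of the same cost finds the schedule (Theorem 4.2).
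- **The threshold.** The exponent of $\kappa$ moves from $1$ to $1/2$ precisely in the window $q\asymp d/\log\kappa$, and it is $1-\Theta(\sqrt r)$ at the start of that window (Theorem 4.4).

## 2 Related Work

**ZO gradient estimation.** Averaged estimators are analyzed by Duchi et al. (2015) and Nesterov & Spokoiny (2017). Up to scaling, ZO-Align is the stochastic subspace descent of Kozak et al. (2021). With momentum, single queries achieve $O(d\sqrt\kappa\log(1/\varepsilon))$ (Nesterov & Spokoiny, 2017). Dorn et al. (2026) prove a lower bound of order $d\min\{d,\sqrt\kappa\}$ for arbitrary randomized methods on smooth strongly convex functions at high accuracy. We study the momentum-free methods for which Lin, Song and Xu (2025) posed the allocation problem.

**Acceleration by step sizes.** With exact gradients, Chebyshev steps accelerate quadratic minimization (Young, 1953), and recursive orderings stabilize them (Lebedev & Finogenov, 1971; Agarwal et al., 2021). Silver step sizes give partial acceleration on general convex functions (Altschuler & Parrilo, 2025). Schedules that exploit separated spectral clusters appear in Oymak (2021) and Kelner et al. (2022). The latter also treat stochastic gradients, and we use their device of following each long step by a recursive block of shorter ones. Peng & Yin (2024) accelerate block gradient descent under a block orthogonality assumption. For inexact gradients, Vernimmen & Glineur (2025) document the fragility of long steps, and Bai et al. (2025) obtain a two-step improvement at low noise.

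Our upper bounds assume no spectral gaps, and they tolerate a relative variance $d/q$ that tends to infinity. The second-moment recursion we use is of the Volterra type studied by Paquette et al. (2021). Logarithmic potentials are a classical tool for step-size problems, used recently by Altschuler & Parrilo (2024). We turn such a potential into a supermartingale, which lets it control adaptive rules.

## 3 ZO Estimators: From Two Aggregators to General Rules

### 3.1 Preliminaries

Except in Proposition 5.2, the objective is a quadratic. We normalize it as

$$f(x)=\tfrac12x^\top Hx,\qquad \kappa^{-1}I\preceq H\preceq I,\qquad \kappa\ge8,\quad d\ge2.$$

The algorithms commute with translations, so placing the minimizer at $0$ loses nothing. The letters $c,C$ denote positive absolute constants, and $\log$ is the natural logarithm.

At a point $x$ with gradient $g$, a method draws $U\in\mathbb R^{d\times q}$ with independent $\mathcal N(0,1)$ entries and observes $y=U^\top g$. This costs $q$ queries. It is the vanishing-smoothing model of Lin, Song and Xu; on a quadratic, central differences implement it exactly. The two estimators are

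$$\hat g_{\rm AVG}=\frac1q\,Uy,\qquad \hat g_{\rm ALG}=\frac dq\,U(U^\top U)^{-1}y.$$

We have scaled ZO-Align by $d/q$ to make it unbiased. A step of size $h$ replaces $x$ by $x-h\hat g$.

### 3.2 General Query Rules

**Definition 3.1.** At iteration $t$, a *$q$-query rule* chooses $q_t\in\{1,\dots,q\}$, draws a fresh Gaussian $U_t\in\mathbb R^{d\times q_t}$, and sets
$$x_{t+1}=x_t-U_t\zeta_t .$$
The number $q_t$ may depend on $f$, on the entire past, and on internal randomness. The vector $\zeta_t$ may depend on all of these, on $y_t=U_t^\top\nabla f(x_t)$, and on $U_t^\top U_t$.

The pair $(y_t,U_t^\top U_t)$ is unchanged when the directions and the gradient are rotated together. This is the sense in which the aggregation is rotation-equivariant. The definition covers ZO-Avg, ZO-Align and its diagonal approximation, as well as clipped, normalized and rank-based weights. It excludes momentum and exact line search along the current directions.

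### 3.3 Accuracy Analysis: Two Bounds on the Noise

The upper bounds use the fact that estimation noise is spread over all directions.

**Proposition 3.2.** *For $1\le q\le d$, both estimators satisfy $\mathbb E\hat g=g$ and $\operatorname{Cov}(\hat g)\preceq\frac2q\|g\|^2I$.*

*Proof.* See Appendix B.1.

The lower bound uses the fact that no rule can keep noise out of a large eigenspace. Let $P_U$ be the projection onto the span of $U$, and put
$$\omega=\frac{\|P_Ug\|^2}{\|g\|^2},\qquad \psi_\nu(u)=\log\big((1-u)^2+\nu u^2\big).$$

**Proposition 3.3.** *Consider a step $x^+=x-U\zeta$ of a rule with $q<d$. Let $E$ be an eigenspace of $H$ with eigenvalue $\lambda$ and dimension $52\le m<d$. Suppose the projection $x_E$ of $x$ on $E$ is nonzero. Conditionally on the past, $y$, $U^\top U$ and $\zeta$,*
$$\mathbb E\,\frac{\|x_E\|^2}{\|x^+_E\|^2}\le e^{-\psi_\nu(h\lambda)},\qquad h=\frac{\zeta^\top y}{\|g\|^2},\qquad \nu=\frac{m(1-\omega)}{2d\,\omega}.$$

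*Proof.* See Appendix B.2.

## 4 Query Allocation Threshold

### 4.1 Query Allocation Problem

Given $f$ and $x_0$, consider the smallest budget within which some $q$-query rule reaches $f(x_t)\le f(x_0)/10$ with probability at least $1/2$. Let $K^*(d,\kappa,q)$ be the supremum of this budget over $f$ and $x_0$. Thus $K^*$ optimizes aggregation, allocation and step sizes together, separately for each objective. The single-query guarantee of Lin, Song and Xu,
$$\mathbb Ef(x_K)\le\Big(1-\frac1{\kappa(d+2)}\Big)^Kf(x_0),\tag{1}$$
shows that $K^*=O(d\kappa)$.

### 4.2 Optimal Query Complexity

#### 4.2.1 Lower Bound

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Suppose $d\ge C_0(q+\log^2\kappa)$, and set*
$$\bar r=\frac{(q+\lceil\log\kappa\rceil)\log\kappa}{d},\qquad \alpha_0=\max\Big\{1-C\sqrt{\bar r},\ \frac12+\frac c{1+\bar r}\Big\}.$$
*There are a quadratic $f$ and a point $x_0\neq0$ such that, for every $q$-query rule and all $K,\varepsilon>0$,*
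$$\Pr\big[f(x_t)\le\varepsilon f(x_0)\text{ for some iterate reached within }K\text{ queries}\big]\le\varepsilon\exp\Big(\frac{C(1+\bar r)^4K}{d\,\kappa^{\alpha_0}}\Big).$$

*Proof.* See Appendix B.3.

Success with probability $1/2$ therefore requires $\Omega\big(d\kappa^{\alpha_0}(1+\bar r)^{-4}\log\frac1{2\varepsilon}\big)$ queries. The instance is chosen before the rule, so tuning does not avoid the bound.

#### 4.2.2 Large Batches

An *epoch* is a finite deterministic sequence of positive step sizes. It is *contracting* for $(f,q)$ if ZO-Avg and ZO-Align, run through it with $q$ queries per step, both satisfy
$$\mathbb E\|x_{\rm end}\|^2\le\tfrac14\|x_0\|^2\qquad\text{for every }x_0.$$
Repeating such an epoch $\lceil\log_4(\kappa/\varepsilon)\rceil$ times gives $\mathbb Ef(x)\le\varepsilon f(x_0)$.

**Theorem 4.2.** *For every $\delta>0$ there is $C_\delta$ such that, for every quadratic $f$ and every $1\le q\le d$, there is a contracting epoch with at most*
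$$\kappa^{1/2+\delta}\exp(C_\delta\,d/q)$$
*steps. It can be taken from a list of epochs that depends only on $(d,q,\kappa,\delta)$ and whose combined length satisfies the same bound.*

*Proof.* See Appendix B.4.

The Hessian need not be known. One can repeat each listed epoch from $x_0$ and keep the output with the smallest function value.

For example, with $q=\lceil d/100\rceil$, ZO-Avg reaches constant relative accuracy in $O_\delta(d\kappa^{1/2+\delta}\log\kappa)$ queries. By Theorem 4.1, every single-query rule can be forced to use $\Omega(d\kappa)$ queries once $d\ge C\log^4\kappa$. Averaging many queries is thus polynomially more query-efficient when the step sizes may vary.

#### 4.2.3 Intermediate Batches

Theorem 4.2 improves on (1) only when $r$ is large. The next result shows that every fixed $r>0$ already lowers the exponent.

**Theorem 4.3.** *For every quadratic $f$ and every $1\le q\le d$, there is a contracting epoch with at most*
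$$C\,(d/q)^{21}\,\kappa^{1-c\sqrt{\min\{r,1\}}}$$
*steps.*

*Proof.* See Appendix B.5.

### 4.3 The Multi-Query Threshold

Together, these bounds give the main result.

**Theorem 4.4.** *Let $\kappa\to\infty$ with $d/\log^2\kappa\to\infty$ and $q=o(d)$. Write $K^*(d,\kappa,q)=d\,\kappa^{\alpha^*}$ and $r=q\log\kappa/d$. Then:*

1. *$\alpha^*\to1$ if and only if $r\to0$.*
2. *$\alpha^*\to1/2$ if and only if $r\to\infty$.*
3. *If $r\to r_0\in(0,1]$, then $c\sqrt{r_0}-o(1)\le1-\alpha^*\le C\sqrt{r_0}+o(1)$.*

*Proof.* See Appendix B.6.

The mechanism is as follows. A step of size $h$ injects noise into all $d$ eigendirections. Noise at eigenvalues far below $1/h$ barely changes the gradient. Noise at eigenvalues far above $1/h$ can be removed by shorter steps. Only the eigenvalues near $1/h$ feed the noise back into later steps of the same size.

The relevant variance is therefore the number of eigenvalues near $1/h$, divided by $q$. At most $O(d/q)$ scales can have a large value of this ratio. Skipping each of them costs a constant factor, which explains the term $e^{O(d/q)}$. Once $d/q$ is much larger than $\log\kappa$, a single Hessian can obstruct every scale.

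## 5 High-Dimensional Regime and Non-Quadratic Objectives

In large-model applications, $q$ is many orders of magnitude smaller than $d$. In that regime, Theorem 4.1 shows that the single-query recommendation of Lin, Song and Xu holds for every equivariant aggregator.

**Corollary 5.1.** *Under the hypothesis of Theorem 4.1, suppose also that $q+\lceil\log\kappa\rceil\le d/\log^3\kappa$. For $\varepsilon\le1/4$, every $q$-query rule needs $\Omega(d\kappa\log(1/\varepsilon))$ queries to reach relative accuracy $\varepsilon$ with probability $1/2$ on the instance of that theorem. Hence (1) is optimal up to a constant factor in the number of queries.*

*Proof.* Here $\bar r\le\log^{-2}\kappa$, so $\kappa^{C\sqrt{\bar r}}\le e^C$. ∎

The lower bounds apply to the class of all smooth strongly convex functions, since it contains the quadratics. The upper bounds extend as asymptotic linear rates.

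**Proposition 5.2.** *Let $f$ be $1$-smooth, $\kappa^{-1}$-strongly convex, and twice differentiable at its minimizer $x^*$. Take an epoch that is contracting for the quadratic with Hessian $\nabla^2f(x^*)$. For every $x_0$ there is a finite burn-in with constant steps after which the following holds. With probability at least $9/10$, the iterate $x^{(k)}$ after $k$ epochs satisfies $\|x^{(k)}-x^*\|^2\le2^{-k}\|x_0-x^*\|^2$ for all $k$.*

*Proof.* See Appendix B.7.

## 6 Conclusions

With optimized step sizes, the limiting complexity of momentum-free ZO optimization on quadratics depends on how $q$ compares with $d/\log\kappa$. Below that size, no equivariant aggregator improves the single-query exponent. Above it, simple averaging attains the accelerated exponent.

The results concern exponents, and the constants in our schedules are far too large for direct use. We have not determined the exact exponent inside the critical window. For non-quadratic objectives, the upper bounds hold after a burn-in that depends on the objective.

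## References

- N. Agarwal, S. Goel, C. Zhang. Acceleration via fractal learning rate schedules. *ICML*, 2021.
- J. Altschuler, P. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. Preprint, 2024.
- J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *J. ACM*, 2025.
- L. Bai, Y. Zeng, B. Zhou. Generalization of silver stepsize schedule to stochastic optimization. arXiv:2511.21917, 2025.
- Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
- J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.
- J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. *COLT*, 2022.
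- D. Kozak, S. Becker, A. Doostan, L. Tenorio. A stochastic subspace approach to gradient-free optimization in high dimensions. *Comput. Optim. Appl.*, 2021.
- V. Lebedev, S. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Comput. Math. Math. Phys.*, 1971.
- W. Lin, Q. Song, H. Xu. The multi-query paradox in zeroth-order optimization. arXiv:2509.15552, 2025.
- S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
- Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- S. Oymak. Provable super-convergence with a large cyclical learning rate. *IEEE Signal Process. Lett.*, 2021.
- C. Paquette, K. Lee, F. Pedregosa, E. Paquette. SGD in the large: average-case analysis, asymptotics, and stepsize criticality. *COLT*, 2021.
- L. Peng, W. Yin. Block acceleration without momentum. arXiv:2405.16020, 2024.
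- P. Vernimmen, F. Glineur. Empirical and computer-aided robustness analysis of long-step and accelerated methods in smooth convex optimization. arXiv:2506.09730, 2025.
- D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, 1953.

# Appendix

## A Multiscale Step-Size Schedules

### A.1 Construction

A *template* consists of an integer $\rho\ge2^{10}$, a number $\theta\in(0,1]$ with $\theta^{-2}$ an integer, numbers $z_1,\dots,z_N\in(0,\theta]$, and integers $(n_a)_{a\ge1}$ with
$$2\cdot4^a\log_2\rho\le n_a\le\frac{4^a\rho^2}{64N}.\tag{2}$$

Fix an integer $s\ge1$ and a set of positive integers, called the *skipped levels*. Put $T_j=\rho^{j-s}$ for $j\in\mathbb Z$. We define *blocks* $B_j$, which are words of step sizes read from left to right. Powers denote repetition.

For $j\le0$, the block $B_j$ consists of $\theta^{-2}$ steps of size $\theta^2T_j$. These steps have *level* $j$.

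For $j\ge1$, define the *up-ramp* and the *down-ramp*
$$R_j=B_{-j}^{\,n_{2j}}\cdots B_{j-2}^{\,n_2}B_{j-1}^{\,n_1},\qquad \bar R_j=B_{j-1}^{\,n_1}B_{j-2}^{\,n_2}\cdots B_{-j}^{\,n_{2j}}.$$
We call $B_i^{\,n_{j-i}}$ the *run of level $i$* in these ramps. Then set
$$B_j=\begin{cases}B_{j-1}^{\,\rho}&\text{if $j$ is skipped},\\[2pt] (\bar R_j,\ z_1T_j,\ R_j)\cdots(\bar R_j,\ z_NT_j,\ R_j)&\text{otherwise.}\end{cases}$$
The steps $z_iT_j$ are *jumps* and have level $j$. No step has a skipped level, and every step of $B_j$ has size at most $T_j$.

For $\lambda\in(0,1]$, let $b(\lambda)$ be the least integer $b$ with $\lambda T_b\ge1$. Then $b\ge s$ and
$$\rho^{i-b}\le\lambda T_i<\rho^{i-b+1}\qquad\text{for all }i.$$

The template is *damping* if, for all $s$, all sets of skipped levels, all $j$ and all $\lambda\in(0,1]$,
$$\prod_{h\in B_j}(1-h\lambda)^2\le e^{-\min\{\lambda T_j,1\}}.\tag{3}$$

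**Lemma A.1.** *To prove (3) by induction on $j$, it suffices to treat unskipped $j\ge1$ with $\lambda T_j<\rho$.*

*Proof.* For $j\le0$ the product is at most $e^{-2\lambda T_j}$. For skipped $j$, raise the bound for $j-1$ to the power $\rho$.

Suppose $j$ is unskipped and $\lambda T_j\ge\rho$, so that $a=j-b\ge1$. Each jump contributes at most $\rho^{2(a+1)}$. Its two ramps contain $2n_a$ copies of $B_b$, each contributing at most $e^{-1}$. Their other blocks contribute at most $1$. By (2), $\rho^{2(a+1)}e^{-2n_a}\le e^{-1}$. ∎

### A.2 Localization of the Noise

Put
$$\tau=\rho^2/16,\qquad A=16N\rho^{2N+2},\qquad C_*=2A\rho^{2N+5}.$$
These constants depend only on $\rho$ and $N$.

Give each occurrence of a block or ramp a *multiplier* $\Gamma$. Its constituents inherit $\Gamma$, with one exception: the blocks $B_{j-a}$ in an up-ramp $R_j$ receive $\tau^{a-1}\Gamma$. A step of level $j$ in a block $B_j$ of multiplier $\Gamma$ has *weight* $G=2^{-j}\Gamma$. The weights will serve as upper bounds on the expected squared gradient.

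Our epoch will be $R_J$ with multiplier $1$. Write $h_t$, $j(t)$ and $G_t$ for the size, level and weight of its steps. For fixed $\lambda$, define
$$X_0=2^{-J}(\lambda T_J)^2,\qquad X_{t+1}=(1-h_t\lambda)^2X_t+(h_t\lambda/\theta)^2G_t.\tag{4}$$

**Lemma A.2.** *Suppose the template is damping and $b=b(\lambda)<J$. Then*
$$X_t\le C_*\,2^{-|j(t)-b|}\,G_t\tag{5}$$
*before every step, and $X_{\rm end}\le A2^{-b}$.*

*Proof.* Call the last term of (4) the *injection* of a step. The recursion is linear, so the contributions of different injections can be followed separately.

**Total injection.** Let $Y_j=2^{-j}(\lambda T_j)^2\Gamma$. We claim that, at multiplier $\Gamma$, the injections of $B_j$ sum to at most $2NY_j$, and those of $R_j$ or $\bar R_j$ to at most $Y_j/2$.

For $j\le0$ the block injects exactly $Y_j$. For $j\ge1$, induction and (2) bound the injection of a ramp by
$$2NY_j\sum_{a\ge1}n_a\Big(\frac2{\rho^2}\Big)^a\tau^{a-1}=\frac{2NY_j}{\tau}\sum_{a\ge1}n_a8^{-a}\le\frac{Y_j}2.$$
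A jump injects at most $Y_j$, which proves the claim for unskipped $j$. A skipped block injects at most $\rho\cdot(2/\rho^2)\cdot2NY_j\le 2NY_j$.

**Blocks of level at most $b$.** Multipliers never decrease on passing to a sub-block. Hence, inside a block $B_i$ with $i\le b$ and multiplier $\Gamma$, the bound $X\le C_*2^{-b}\Gamma$ implies (5).

If $i<b$, every factor $(1-h\lambda)^2$ in $B_i$ is at most $1$, and their product is at most $e^{-\lambda T_i}$. At any time during a run of these blocks, or at its end, the run's own injections therefore contribute at most
$$2NY_i\Big(1+\frac1{1-e^{-\lambda T_i}}\Big)\le6N\lambda T_i2^{-i}\Gamma\le12N\Big(\frac2\rho\Big)^{b-1-i}2^{-b}\Gamma.\tag{6}$$

In $B_b$, at most $N$ factors exceed $1$, and each is at most $\rho^2$. Also $Y_b\le\rho^22^{-b}\Gamma$. Thus $X\le\rho^{2N}(X_{\rm in}+2NY_b)$ throughout the block. It follows that
$$X_{\rm in}\le A\rho^52^{-b}\Gamma\quad\Longrightarrow\quad\text{(5) holds throughout }B_b.\tag{7}$$
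By (3), and since $u/e+v\le\max\{u/2,8v\}$ for $u,v\ge0$, we also have
$$X_{\rm out}\le\max\{X_{\rm in}/2,\ A2^{-b}\Gamma\}.\tag{8}$$

**Damping by one run.** Consider a ramp of level $j>b$. For $-j\le i\le b$, let $D_i$ be the product of the factors in its run of level $i-1$, with $D_{-j}=1$. Put $\xi_i=4^{j-i}\lambda T_{i-1}$. Then
$$D_i\le\min\{\xi_i^{-1},\xi_i^{-2}\}.\tag{9}$$
For $i>-j$ this follows from $D_i\le e^{-\xi_i}$. For $i=-j$ it follows from $\xi_{-j}\le(16/\rho)^j\le1$.

**Induction.** We prove two statements, for an arbitrary multiplier $\Gamma$.

- $(\mathrm I_j)$, for $j\ge b$: if $B_j$ is entered with $X\le\tau A2^{-b}\Gamma$, then (5) holds throughout it and (8) holds at its end.
- $(\mathrm{II}_j)$, for $j>b$: if $R_j$ is entered with $X\le2A\rho Y_j$, then (5) holds throughout it and it ends with $X\le A2^{-b}\Gamma$.

Statement $(\mathrm I_b)$ follows from (7) and (8). Let $j>b$ and assume $(\mathrm I_i)$ for $b\le i<j$. Note that (2) gives $2^{n_a}\ge\rho^5\ge\tau$.

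*Proof of $(\mathrm{II}_j)$.* The run of level $i$ has multiplier $\Gamma_i=\tau^{j-i-1}\Gamma$. Until the run of level $b$ begins, no factor exceeds $1$, so $X\le3A\rho Y_j$.

Consider the start of the run of level $i\le b$. By (9), the part of $X$ that predates the run of level $i-1$ is at most
$$\frac{3A\rho Y_j}{\xi_i^2}=3A\rho^3\tau^{j-i}2^{-j}\Gamma=\tfrac3{16}A\rho^5\,2^{-j}\Gamma_i.$$
For $i=-j$, this bounds the entering value itself. By (6), the run of level $i-1$, if present, adds at most $12N\tau2^{-b}\Gamma_i$. So the run of level $i$ is entered with $X\le A\rho^52^{-b}\Gamma_i$.

For $i<b$, this bound and (6) give (5). For $i=b$, (7) and (8) give (5), and the run ends with $X\le A2^{-b}\Gamma_b$. Each later run of level $i$ is entered with $X\le A2^{-b}\Gamma_{i-1}=\tau A2^{-b}\Gamma_i$. By $(\mathrm I_i)$ it satisfies (5) and ends with $X\le A2^{-b}\Gamma_i$. Since $\Gamma_{j-1}=\Gamma$, this proves $(\mathrm{II}_j)$.

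*Proof of $(\mathrm I_j)$.* If $j$ is skipped, apply $(\mathrm I_{j-1})$ repeatedly. Otherwise consider one triple $(\bar R_j,zT_j,R_j)$, entered with $X\le\tau A2^{-b}\Gamma$.

By induction, the runs of levels $j-1,\dots,b$ satisfy (5) and leave $X\le A2^{-b}\Gamma$. During the rest of the down-ramp, summing (6) gives $X\le(A+24N)2^{-b}\Gamma$, so (5) holds there too.

Before the jump, what is left by the run of level $i\le b$ is multiplied by $D_i$ and by further factors at most $1$. By (6) and (9), the value at the jump is at most
$$A\rho\,4^{b-j}2^{-b}\Gamma+\sum_{i<b}6N\rho\,4^{i-j}2^{-i}\Gamma\le2A\rho\,2^{-(j-b)}\,2^{-j}\Gamma.$$
This proves (5) for the jump. The jump has $(1-h\lambda)^2\le(\lambda T_j)^2$, so it leaves $X\le(A\rho+1)Y_j\le2A\rho Y_j$. By $(\mathrm{II}_j)$, the up-ramp satisfies (5) and the triple ends with $X\le A2^{-b}\Gamma$. Applying this to the $N$ triples in turn proves $(\mathrm I_j)$.

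The lemma follows from $(\mathrm{II}_J)$ with $\Gamma=1$. ∎

### A.3 Choice of the Skipped Levels

Set
$$s=\lceil\log_2(20C_*^2d/q)\rceil,\qquad J=2s+\lceil\log_\rho\kappa\rceil.$$
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $H$, and put $b_i=b(\lambda_i)$. Then $s\le b_i\le J-s$. Define the *local dimension*
$$d_j=\sum_{i=1}^d2^{-|j-b_i|},$$
and skip level $j$ exactly when $d_j>q/(4\theta^2C_*)$. For $j\le0$ or $j\ge J$ we have $d_j\le2^{-s}d$, so these levels are not skipped.

**Proposition A.3.** *For a damping template, the epoch $R_J$ is contracting. At most $12\theta^2C_*d/q$ levels are skipped.*

*Proof.* The count follows from $\sum_jd_j=3d$.

For the contraction, the iterates are linear in $x_0$, so we may assume $\|x_0\|^2=2^{-J}T_J^2$. Work in an eigenbasis. Proposition 3.2 gives
$$\mathbb Ex_{t+1,i}^2\le(1-h_t\lambda_i)^2\,\mathbb Ex_{t,i}^2+\frac{2h_t^2}q\,\mathbb E\|g_t\|^2.$$
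We show by induction that $\mathbb E\|g_t\|^2\le2C_*G_t$. If this holds before time $t$, comparison with (4) yields
$$\lambda_i^2\,\mathbb Ex_{t,i}^2\le\Big(\frac{x_{0,i}^2}{\|x_0\|^2}+\frac{4\theta^2C_*}q\Big)X_t(\lambda_i).\tag{10}$$
Sum over $i$ and apply (5). Since level $j(t)$ is not skipped,
$$\mathbb E\|g_t\|^2\le C_*G_t\Big(1+\frac{4\theta^2C_*d_{j(t)}}q\Big)\le2C_*G_t.$$

So (10) also holds at the end of the epoch. There,
$$\frac{X_{\rm end}(\lambda_i)}{\lambda_i^2\|x_0\|^2}\le\frac{A\,2^{J-b_i}}{(\lambda_iT_J)^2}\le A\Big(\frac2{\rho^2}\Big)^{J-b_i}\le C_*2^{-s}.$$
Hence $\mathbb E\|x_{\rm end}\|^2\le(1+4C_*d/q)\,C_*2^{-s}\|x_0\|^2\le\frac14\|x_0\|^2$. ∎

## B Proofs

### B.1 Proof of Proposition 3.2

The Gaussian fourth-moment formula shows that $\hat g_{\rm AVG}$ has mean $g$ and covariance $(\|g\|^2I+gg^\top)/q$.

For ZO-Align the case $q=d$ is immediate. Otherwise
$$P_Ug=\omega g+\sqrt{\omega(1-\omega)}\,\|g\|\,v,$$
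where $\omega\sim\mathrm{Beta}(\frac q2,\frac{d-q}2)$ and $v$ is an independent uniform unit vector in $g^\perp$. Since $\mathbb E\omega=q/d$, the estimator is unbiased. The eigenvalues of its covariance, along $g$ and on $g^\perp$ respectively, are
$$\frac{2(d-q)}{q(d+2)}\|g\|^2\qquad\text{and}\qquad\frac{d(d-q)}{q(d+2)(d-1)}\|g\|^2.$$
Both are at most $2\|g\|^2/q$. ∎

### B.2 Proof of Proposition 3.3

Orthogonal maps that fix $g$ preserve the law of $U$ and leave $y$ and $U^\top U$ unchanged. Under the conditioning, therefore,
$$U\zeta=hg+\beta v,$$
where $h$, $\beta\ge0$ and $\omega$ are fixed, and $v$ is uniform on the unit sphere of $g^\perp$. Applying Cauchy–Schwarz to $\langle U\zeta,g\rangle=\langle U\zeta,P_Ug\rangle$ gives
$$\beta^2\ge\frac{1-\omega}{\omega}h^2\|g\|^2\ge\frac{1-\omega}\omega h^2\lambda^2\|x_E\|^2.\tag{11}$$
If $\beta=0$, then $h=0$ and the claim is trivial. Assume $\beta>0$.

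Complete $e=x_E/\|x_E\|$ to an orthonormal basis $e,e_2,\dots,e_m$ of $E$. The vectors $e_2,\dots,e_m$ lie in $g^\perp$. The projection of $e$ on $g^\perp$ is $\varsigma e_1$, where $0\le\varsigma\le1$ and $e_1$ is a unit vector in $g^\perp$ orthogonal to $e_2,\dots,e_m$. With $v_i=\langle v,e_i\rangle$,
$$X:=\|x_E^+\|^2=(a+Z)^2+Y,$$
where
$$a=(1-h\lambda)\|x_E\|,\qquad Z=-\beta\varsigma v_1,\qquad Y=\beta^2\sum_{i=2}^mv_i^2.$$
Put $\sigma^2=\beta^2/(d-1)$. Writing $v$ as a normalized Gaussian vector gives
$$\mathbb EZ=0,\quad\mathbb EZ^2\le\sigma^2,\quad \mathbb EY=(m-1)\sigma^2,\quad \mathbb E\frac1Y\le\frac1{(m-3)\sigma^2},\quad\mathbb E\frac{Z^4}Y\le\frac{3\sigma^2}{m-3}.$$

Let $D=\mathbb EX\ge a^2+(m-1)\sigma^2$. Then
$$X-D=2(a+Z)Z+(Y-\mathbb EY)-Z^2-\mathbb EZ^2.$$
Since $X\ge(a+Z)^2$ and $X\ge Y$, Minkowski's inequality gives
$$\Big(\mathbb E\frac{(X-D)^2}X\Big)^{1/2}\le\sigma\Big(2+\sqrt{\frac{2(m-1)}{m-3}}+\frac{\sqrt3+1}{\sqrt{m-3}}\Big)\le5\sigma.$$
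Now take expectations in the identity $\frac1X=\frac1D-\frac{X-D}{D^2}+\frac{(X-D)^2}{D^2X}$. Using $m\ge52$,
$$\mathbb E\frac1X\le\frac1D+\frac{25\sigma^2}{D^2}\le\frac1{D-25\sigma^2}\le\frac1{a^2+m\beta^2/(2d)}.$$
Combining this with (11) completes the proof. ∎

### B.3 Proof of Theorem 4.1

We first find weights on a geometric spectrum against which no step size makes much progress. Write $\ell=\log\kappa$. For $\varphi\in(0,\pi/2)$ put
$$\nu=\tan^2\varphi,\qquad\alpha=\frac{\pi-\varphi}{2\pi-3\varphi}\in(\tfrac12,1),\qquad k=\lceil\ell/\varphi\rceil,\qquad\Delta=\ell/k\le\varphi.$$
Let $\lambda_j=e^{-j\Delta}$ for $j\in\mathbb Z$, so that $\lambda_0=1$ and $\lambda_k=1/\kappa$.

**Lemma B.1.** *There are positive weights $w_0,\dots,w_k$ with sum $1$ such that*
$$\sum_{j=0}^kw_j\,\psi_{\nu_j}(h\lambda_j)\ge-\frac{96}{\nu_0\,\kappa^\alpha\sin^4\varphi}$$
*for all $h\in\mathbb R$ and all $\nu_0,\dots,\nu_k\ge\nu$ with $\nu_0\ge8$.*

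*Proof.* Write $\psi=\psi_\nu=\log p$, where $p(u)=1-2u+u^2/\cos^2\varphi$. We have $p\ge\sin^2\varphi$, and $\psi(u)<0$ exactly when $0<u<2\cos^2\varphi$.

**The infinite grid.** We claim that
$$\sum_{j\in\mathbb Z}\lambda_j^{-\alpha}\psi(h\lambda_j)\ge0\qquad\text{for all }h>0.\tag{12}$$
For $0<\operatorname{Re}z<1$ and $|\arg a|<\pi$, the classical Mellin integral is
$$\int_0^\infty\log(1+au)\,u^{-1-z}\,du=\frac{\pi a^z}{z\sin\pi z}.$$
Adding the cases $a=e^{\pm i(\pi-\varphi)}$ gives
$$F(z):=\int_0^\infty\log(1-2u\cos\varphi+u^2)\,u^{-1-z}\,du=\frac{2\pi\cos(z(\pi-\varphi))}{z\sin\pi z}.$$
The function $t\mapsto e^{-\alpha t}\log(1-2e^t\cos\varphi+e^{2t})$ is a Schwartz function with Fourier transform $\xi\mapsto F(\alpha+i\xi)$. The sum in (12) is a positive multiple of the sum of this function over a translate of $\Delta\mathbb Z$. By Poisson summation, it suffices to show
$$F(\alpha)\ge\sum_{n\ne0}|F(\alpha+2\pi in/\Delta)|.$$

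Our choice of $\alpha$ gives $\frac\pi2-\alpha(\pi-\varphi)=\frac\varphi2(1-\alpha)$. By concavity of the sine on $[0,\pi]$,
$$F(\alpha)=\frac{2\pi\sin(\varphi(1-\alpha)/2)}{\alpha\sin(\pi(1-\alpha))}\ge\varphi.$$
For $\xi=2\pi n/\Delta$ with $n\neq0$, we have $|\xi|\ge4$, and so
$$|F(\alpha+i\xi)|\le\frac{2\pi\cosh(\xi(\pi-\varphi))}{|\xi|\sinh(\pi|\xi|)}\le\frac{6\pi e^{-\varphi|\xi|}}{|\xi|}\le3\varphi e^{-2\pi|n|}.$$
These terms sum to less than $\varphi$, which proves (12).

**Truncation.** Put
$$\Lambda=\sum_{i\ge1}e^{-i(1-\alpha)\Delta},\qquad W=\frac{4(1+\Lambda)}{\sin^2\varphi}.$$
Since $(1-\alpha)\Delta\le\Delta/2\le\pi/4$, we have $2/\Delta\le1+\Lambda\le3\Lambda$. Define
$$S(h)=\sum_{j=0}^k\lambda_j^{-\alpha}\psi(h\lambda_j)+\Lambda\kappa^\alpha\sin^2\varphi\;\psi(h\lambda_k).$$
We will show that
$$S(h)+W\psi_{\nu_0}(h)\ge-8W/\nu_0.\tag{13}$$
The coefficients on the left sum to at least $\Lambda\kappa^\alpha\sin^2\varphi$. Normalizing them, and using that $\psi_\nu$ increases with $\nu$, then gives the lemma.

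If $\psi(h\lambda_k)\ge0$, all terms of $S(h)$ are nonnegative. In this case (13) follows from $\psi_{\nu_0}\ge-\log(1+1/\nu_0)$.

Suppose instead that $\psi(h\lambda_k)<0$, so $h>0$. For $j>k$, concavity of $1-p$ gives
$$-\psi(h\lambda_j)\ge1-p(h\lambda_j)\ge\frac{\lambda_j}{\lambda_k}\big(1-p(h\lambda_k)\big)\ge-\frac{\lambda_j}{\lambda_k}\sin^2\varphi\;\psi(h\lambda_k).$$
The last step uses $1-p\ge-p\log p$. Multiplying by $\lambda_j^{-\alpha}$ and summing over $j>k$ yields
$$S(h)\ge\sum_{j\ge0}\lambda_j^{-\alpha}\psi(h\lambda_j).\tag{14}$$

If $h\le1$, insert $\psi(u)\ge-2u/\sin^2\varphi$ into (14) to get $S(h)\ge-Wh$. Moreover,
$$(1-h)^2+\nu_0h^2\ge1+2h-4/\nu_0\ge(1+2h)(1-4/\nu_0).$$
Thus $\psi_{\nu_0}(h)\ge h-8/\nu_0$, and (13) follows.

If $h>1$, then $\psi_{\nu_0}(h)\ge\log(\nu_0h^2)\ge2$. For $i\ge1$ we have
$$\psi(he^{i\Delta})\le\log(2\nu_0h^2)+2i\Delta\le2\psi_{\nu_0}(h)+2i\Delta.$$
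By (12) and (14),
$$-S(h)\le\sum_{i\ge1}e^{-i\Delta/2}\big(2\psi_{\nu_0}(h)+2i\Delta\big)\le\frac{4\psi_{\nu_0}(h)+8}\Delta\le W\psi_{\nu_0}(h).$$
So (13) holds in every case. ∎

We now prove the theorem.

**The instance.** Let $\bar q=q+\lceil\ell\rceil$. Choose $\varphi\in(0,\pi/2)$ to solve
$$\tan^2\varphi=\frac{\varphi}{1024\,\bar r}.$$
Since $\tan\varphi\le2\varphi$ on $[0,\pi/4]$, we have $\varphi\ge\min\{\pi/4,\,1/(4096\bar r)\}$. Consequently,
$$\sin\varphi\ge\frac c{1+\bar r},\qquad\alpha-\frac12\ge\frac\varphi{4\pi}\ge\frac c{1+\bar r}.$$
If $\varphi\ge\pi/4$, then $1-\alpha\le\frac4\pi\cot\varphi\le C\sqrt{\bar r}$. Otherwise $\bar r\ge c$, and $1-\alpha\le C\sqrt{\bar r}$ holds trivially. So $\alpha\ge\alpha_0$. Since $\bar r\le\ell$, we also have $\varphi\ge c/\ell$.

Let $H$ have eigenvalues $\lambda_0,\dots,\lambda_k$. Give $\lambda_1,\dots,\lambda_k$ multiplicity $m=\lfloor d/(2k)\rfloor$ each, and give $\lambda_0$ the remaining dimensions, at least $d/2$ of them. We have $k\le2\ell/\varphi$. For large $C_0$, it follows that $m\ge52$ and $m\ge d\varphi/(8\ell)$.

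Let $f_j(x)$ be the part of $f(x)$ that comes from the $j$-th eigenspace. Choose $x_0$ with $f_j(x_0)=w_j$, so that $f(x_0)=1$. Define
$$M_t=\prod_{j=0}^k\Big(\frac{w_j}{f_j(x_t)}\Big)^{w_j}.$$
Then $M_0=1$, and weighted AM–GM gives $M_t\ge1/f(x_t)$. By Proposition 3.3, every $f_j(x_t)$ stays positive almost surely.

**One step.** Under the conditioning of Proposition 3.3, Hölder's inequality gives
$$\mathbb E\,\frac{M_{t+1}}{M_t}\le\exp\Big(-\sum_jw_j\psi_{\nu_j}(h\lambda_j)\Big),\qquad\nu_j=\frac{m_j(1-\omega)}{2d\omega},\tag{15}$$
where $m_j$ is the multiplicity of $\lambda_j$. Put $\omega_0=32\bar q/d$, which is at most $1/64$ for large $C_0$.

Suppose $\omega\le\omega_0$. Then $\nu_0\ge1/(8\omega)\ge8$, and $\nu_j\ge\varphi/(32\ell\omega_0)=\nu$ for every $j$. By Lemma B.1, the right side of (15) is at most $e^{a\omega}$, where $a=768\,\kappa^{-\alpha}\sin^{-4}\varphi$. Since $a\le C\ell^4\kappa^{-1/2}\le C$, we have $e^{a\omega}\le1+Ca\omega$.

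Suppose $\omega>\omega_0$. Using $e^{-\psi_{\nu_j}}\le1+1/\nu_j$, the right side of (15) is at most $1+(16\ell/\varphi)V$, where $V=\omega/(1-\omega)$. Given the past and $q_t$, the variable $V$ is a ratio $\chi^2_{q_t}/\chi^2_{d-q_t}$ of independent chi-square variables. With $n=\lceil\ell\rceil$,
$$\mathbb E\big[V\mathbf 1_{\omega>\omega_0}\big]\le\frac{\mathbb EV^{n+1}}{\omega_0^n}=\omega_0^{-n}\prod_{i=0}^n\frac{q_t+2i}{d-q_t-2-2i}\le\frac{2q_t}d\,8^{-n}\le\frac{2q_t}{d\kappa^2}.$$

Now use $\mathbb E\omega=q_t/d$ and $\ell/\varphi\le C\kappa$. The two cases together give
$$\mathbb E[M_{t+1}\mid\text{past},q_t]\le e^{\eta q_t}M_t,\qquad\eta=\frac{C(1+\bar r)^4}{d\kappa^{\alpha_0}}.$$

**Conclusion.** The process $M_t\exp(-\eta\sum_{u<t}q_u)$ is a nonnegative supermartingale that starts at $1$. On the event in the theorem, it reaches at least $\varepsilon^{-1}e^{-\eta K}$. By the maximal inequality for nonnegative supermartingales, this has probability at most $\varepsilon e^{\eta K}$. ∎

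### B.4 Proof of Theorem 4.2

Let $\rho\ge2^{10}$ be a power of $4$. Take
$$\theta=1,\qquad N=\sqrt\rho,\qquad n_a=n4^a\quad\text{with }n=2\log_2\rho.$$
Condition (2) holds. Let the $z_i$ be the reciprocals of the Chebyshev nodes of $[1,\rho]$:
$$z_i^{-1}=1+(\rho-1)\sin^2\frac{(2i-1)\pi}{4N},\qquad i=1,\dots,N.$$

**Damping.** By Lemma A.1, assume $u=\lambda T_j<\rho$. By induction, the ramps contribute a factor at most $1$. If $u\le1$, then $z_1\ge1/2$ gives $\prod_i(1-z_iu)^2\le e^{-u}$. If $1\le u<\rho$, the Chebyshev bound gives
$$\prod_i|1-z_iu|\le2\Big(\frac{\sqrt\rho-1}{\sqrt\rho+1}\Big)^N\le2e^{-2}.$$
So the template is damping, and $R_J$ is contracting by Proposition A.3.

**Length.** Write $|\cdot|$ for the number of steps. Let $k_j$ be the number of skipped levels in $[1,j]$, and let $M=55Nn$. We claim that $|B_j|\le M^j\rho^{k_j}$ for $j\ge0$.

This is clear for $j=0$, and it is preserved at a skipped level. For any $j\ge1$, induction and $M\ge16$ give
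$$|R_j|\le n\rho^{k_j}\sum_{a=1}^j4^aM^{j-a}+n\sum_{a=1}^{2j}4^a\le27nM^{j-1}\rho^{k_j}.$$
At an unskipped level, $|B_j|=N(1+2|R_j|)$, which proves the claim. In particular, $|R_J|\le M^J\rho^{k_J}$.

Form the list of the epochs $R_J$ over all subsets of $\{1,\dots,J\}$ with at most $12C_*d/q$ elements, taken as the skipped levels. This list does not depend on $H$, and it contains the contracting epoch. Choose $\rho$ so large that
$$2M=220\sqrt\rho\,\log_2\rho\le\rho^{1/2+\delta}.$$
The combined length of the list is then at most
$$(2M)^J\rho^{12C_*d/q}\le\kappa^{1/2+\delta}(2M)^{2s+1}\rho^{12C_*d/q}\le\kappa^{1/2+\delta}e^{C_\delta d/q}.\qquad∎$$

### B.5 Proof of Theorem 4.3

Take $\rho=2^{10}$ and $N=1$, so that $C_*$ is an absolute constant. Set
$$z_1=\theta,\qquad\theta^{-2}=\Big\lceil\frac{24C_*\log\rho}{\min\{r,1\}}\Big\rceil.$$
In particular $\theta\le1/8$. Expand $\frac{1-\theta}2-\frac{20}{255}\in(0,1)$ in base $\rho$ as $\sum_{a\ge1}e_a\rho^{-a}$, and let $n_a=20\cdot4^a+e_a$. Then $20\cdot4^a\le n_a\le276\cdot4^a$, so (2) holds. The numbers $p_a=2n_a\rho^{-a}$ satisfy
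$$\sum_{a\ge1}p_a=1-\theta,\qquad p_a\le552\cdot256^{-a}.$$

**Damping.** Write the sum of the step sizes in $B_j$ as $(1-\epsilon_j)T_j$. Then $\epsilon_j=0$ for $j\le0$, and $\epsilon_j=\epsilon_{j-1}$ at a skipped level. At the other levels,
$$0\le\epsilon_j\le\max_{i<j}\epsilon_i+\sum_{a>2j}p_a.$$
Summing the tails gives $\epsilon_j\le0.01$. The steps in the two ramps of an unskipped block $B_j$ therefore sum to at least $\frac34T_j$.

If $u=\lambda T_j<\rho$, each of these steps has $h\lambda<1$. The product in (3) is then at most
$$(1-\theta u)^2e^{-3u/2}\le e^{2\theta u-3u/2}\le e^{-u}.$$
By Lemma A.1 the template is damping. By Proposition A.3, $R_J$ is contracting and at most $\frac12\log_\rho\kappa$ levels are skipped.

**Length.** Let $L_j$ be the number of unskipped levels in $[1,j]$, and put
$$\sigma_j=\theta^2\rho^{-j}e^{\theta L_j/2}\,|B_j|\qquad(j\ge0).$$
Then $\sigma_0=1$, and $\sigma_j=\sigma_{j-1}$ at a skipped level. At an unskipped level, the jump and the runs of negative level contain at most $C\theta^{-2}16^j$ steps. Hence
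$$\sigma_j\le\sum_{a=1}^jp_ae^{\theta a/2}\sigma_{j-a}+C\,32^{-j}.$$
Using $p_1\le1$ and the bound on $p_a$ for $a\ge2$,
$$\sum_{a\ge1}p_ae^{\theta a/2}\le1-\theta+\frac\theta2\sum_{a\ge1}a\,p_ae^{a/16}\le1.$$
It follows that $\sigma_j\le C$ for all $j$. Level $J$ is unskipped and $L_J\ge\frac12\log_\rho\kappa$, so
$$|R_J|\le|B_J|\le C\theta^{-2}\rho^J\kappa^{-\theta/(4\log\rho)}.$$
Finally, $\rho^J\le C(d/q)^{20}\kappa$, $\theta^{-2}\le Cd/q$, and $\theta\ge c\sqrt{\min\{r,1\}}$. ∎

### B.6 Proof of Theorem 4.4

The hypothesis of Theorem 4.1 eventually holds. Moreover, $\bar r=r+o(1)$ and $(1+\bar r)^4=\kappa^{o(1)}$. That theorem and (1) give
$$\max\Big\{1-C\sqrt r,\ \frac12+\frac c{1+r}\Big\}-o(1)\le\alpha^*\le1+o(1).\tag{16}$$

For the other upper bounds, repeat a contracting epoch $O(\log\kappa)$ times and apply Markov's inequality. Along any subsequence on which $r$ is bounded away from $0$, we have $d/q=O(\log\kappa)$. Theorems 4.2 and 4.3 then give, for every $\delta>0$,
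$$\alpha^*\le\min\Big\{\frac12+\delta+\frac{C_\delta}r,\ 1-c\sqrt{\min\{r,1\}}\Big\}+o(1).\tag{17}$$

If $r\to0$, then (16) gives $\alpha^*\to1$. If $r\not\to0$, then (17) keeps $\alpha^*$ bounded away from $1$ along a subsequence.

If $r\to\infty$, then (16) and (17) give $\alpha^*\to1/2$, since $\delta$ is arbitrary. If $r\not\to\infty$, then (16) keeps $\alpha^*$ bounded away from $1/2$ along a subsequence.

The third claim follows directly from (16) and (17). ∎

### B.7 Proof of Proposition 5.2

Translate so that $x^*=0$, and assume $x_0\ne0$. Each step has the form $x\mapsto x-h_tS_t\nabla f(x)$. The random matrices $S_t$ are independent and have moments of all orders.

For fixed directions, the epoch map $\Psi$ is differentiable at $0$. Its derivative $\Psi_0$ is the epoch map of the quadratic with Hessian $\nabla^2f(0)$. The quantity
$$\sup_{0<\|x\|\le R}\frac{\|\Psi(x)-\Psi_0x\|}{\|x\|}$$
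tends to $0$ with $R$. It is bounded by $2\prod_t(1+h_t\|S_t\|)$, which is square-integrable. By dominated convergence, there is $R>0$ such that
$$\mathbb E\|\Psi(x)\|^2\le\tfrac12\|x\|^2\qquad\text{whenever }\|x\|\le R.$$

Let $a=\min\{R^2,\|x_0\|^2\}$. Proposition 3.2 gives $\mathbb E\|\hat g\|^2\le(3d/q)\|g\|^2$. By smoothness and strong convexity, each step of size $q/(3d)$ multiplies the expected gap by at most $1-q/(3d\kappa)$. Finitely many such steps therefore achieve $\mathbb E\|x^{(0)}\|^2\le a/10$.

Stop the process $2^k\|x^{(k)}\|^2$ when it first exceeds $a$. Before that time $\|x^{(k)}\|\le R$, so the stopped process is a nonnegative supermartingale. It exceeds $a$ with probability at most $1/10$. ∎
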